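# A Sparsity Dichotomy for Approximating the Maximum k-Edge-Colored Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max k-Edge-Colored Clustering problem (MAX-k-EC) the edges of a weighted graph have $k$ colors, where $k$ is part of the input. The vertices must be colored so as to maximize the weight of the edges that agree in color with both endpoints. The best known approximation ratio is $\frac12$, by a theorem of Abraham et al. on combinatorial auctions. We determine which shapes of color classes allow a better ratio. Suppose that every color class belongs to a fixed family $\mathcal H$ of graphs that is closed under subgraphs. If $\mathcal H$ has bounded average degree, we give a randomized algorithm with expected polynomial running time whose expected ratio is a constant above $\frac12$, however dense the whole graph is. Otherwise the ratio $\frac12+\varepsilon$ is NP-hard for every $\varepsilon>0$. Quantitatively, let $a$ be a positive integer and suppose that any $t$ vertices span at most $at$ edges of each color. Then the expected ratio $\frac12+10^{-13}a^{-18}$ is achievable, and for $a\ge2$ the ratio $\frac12+\frac1{\sqrt{2a}}$ is NP-hard.

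**Keywords:** Approximation algorithms · Randomized rounding · Hardness of approximation · Colored clustering

## 1 Introduction

This paper concerns the Max k-Edge-Colored Clustering problem of Angel et al. [5]. An instance is a simple graph $G=(V,E)$ with edge colors $c:E\to\mathcal C=\{1,\dots,k\}$ and weights $w:E\to\mathbb Q^+$. The number $k$ is part of the input. A solution gives each vertex a color, and an edge is *stable* if both endpoints receive its color. The objective is to maximize the total weight of the stable edges. The edges of one color, together with their endpoints, form a graph that we call a *color class*.

Alhamdan and Kononov [4] place MAX-k-EC between two classical problems. The first is maximum weight matching. If every color class is a matching, then the stable edges form a matching and every matching can be made stable, so the problem can be solved exactly. The second is combinatorial allocation, with the colors as players and the vertices as items. Each player values a set of items by the weight that it spans in her color class. These utilities are supermodular, and allocation with general supermodular utilities is very hard to approximate.

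Angel et al. [5] obtained the ratio $1/e^2$ by rounding a linear program. Ageev and Kononov [2] raised it to $\frac7{23}$. Alhamdan and Kononov [4] reached $\frac{49}{144}$ and proved the first inapproximability bound, $\frac{241}{248}$. Later improvements gave $0.3622$ [3] and $\frac{154}{405}\approx0.38$ [6].

The auction literature contains a stronger result. Abraham et al. [1, Theorem 4.1] apply the rounding of Kleinberg and Tardos [12] to the same linear program and obtain the ratio $1/r$ for valuations given by hypergraphs of rank $r$. For $r=2$ this is a $\frac12$-approximation for MAX-k-EC, so $\frac12$ is the ratio to beat. They also give an approximation scheme when the *whole* graph is planar or excludes a fixed minor.

These results leave open how far the advantage of the matching case extends. The color classes might be paths, trees or planar graphs, while their union is arbitrary. We determine, for every subgraph-closed restriction on the color classes, whether $\frac12$ can be beaten.

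### 1.1 Our Contributions

For a positive integer $a$, call a graph *$a$-sparse* if, for all $t$, any $t$ of its vertices span at most $at$ edges. Forests are 1-sparse, planar graphs are 3-sparse, and graphs of maximum degree $2a$ are $a$-sparse.

In Section 2 we give a randomized algorithm with expected ratio $\frac12+10^{-13}a^{-18}$ for instances whose color classes are $a$-sparse (Theorem 1). It runs the Kleinberg–Tardos rounding in short rounds. Following the idea of [4], it changes only the decisions of vertices that have exactly two options. The new ingredient is a parity rule that correlates these decisions along an orientation of the color classes. Improving a rounding by local flips goes back to Feige, Karpinski and Langberg [8], who did so for MAX-CUT in graphs of bounded degree. In our setting the degrees may be unbounded even within one color.

In Section 3 we show that sparsity is necessary. For every $\varepsilon>0$ and *every* graph $H$ of sufficiently large average degree, the ratio $\frac12+\varepsilon$ is NP-hard when all color classes are subgraphs of $H$ (Theorem 2). The graph $H$ need not be regular or expanding. For $a$-sparse color classes with $a\ge2$, the ratio $\frac12+\frac1{\sqrt{2a}}$ is NP-hard (Theorem 3).

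Together these results give a dichotomy (Corollary 1). Let the color classes come from a subgraph-closed family $\mathcal H$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then *a constant ratio above $\frac12$ is achievable in randomized polynomial time if and only if $\mathcal H$ has bounded average degree.* The integrality gap of the linear program obeys the same dichotomy without any complexity assumption.

## 2 Two-phase Randomized Algorithm for Sparse Color Classes

We use the linear relaxation (LP) of Angel et al. [5]:

$$\text{maximize}\quad \sum_{e\in E}w_ez_e \tag{1}$$

$$\text{subject to}\quad \sum_{i\in\mathcal C}x_{vi}=1\qquad \forall v\in V, \tag{2}$$

$$z_e\le\min\{x_{uc(e)},x_{vc(e)}\}\qquad\forall e=uv\in E, \tag{3}$$

$$x_{vi},z_e\ge0\qquad\forall v\in V,\ i\in\mathcal C,\ e\in E. \tag{4}$$

Let $(x^*,z^*)$ be an optimal solution. Throughout this section every color class is $a$-sparse. By a theorem of Hakimi [11], an $a$-sparse graph has an orientation in which at most $a$ arcs enter each vertex, and a flow computation finds one. Fix such an orientation of every color class, and set

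$$\mu=\frac1{16a^3},\qquad p=\frac{\mu}{16a^2},\qquad\delta=\frac{\mu}{400a^2}.$$

**Pieces.** For a color $i$, let $\theta_1<\theta_2<\cdots$ be the distinct positive values of $x^*_{vi}$, and put $\theta_0=0$. Each $\theta_j$ with $j\ge1$ defines a *piece* $S$ of color $i$ and weight $\lambda_S=\theta_j-\theta_{j-1}$. Its vertices are those with $x^*_{vi}\ge\theta_j$, and its arcs are the arcs of color $i$ between them. By (2) and (3),

$$\sum_{S\ni v}\lambda_S=1\quad(v\in V),\qquad \sum_{S:\ e\text{ is an arc of }S}\lambda_S\ge z^*_e\quad(e\in E). \tag{5}$$

If $u\to v$ is an arc of $S$, we call $u$ a *parent of $v$ in $S$*. A vertex has at most $a$ parents in each piece. The *overlap* of two vertices is $o(u,v)=\sum_{S\ni u,v}\lambda_S$. An arc $u\to v$ is *thin* if $o(u,v)\le\delta$, and *thick* otherwise.

**Tokens and links.** In each round the algorithm draws random copies of pieces, called *tokens*, and puts them in random order. A vertex is *free* if it has no color yet. A free vertex is *contested* if it lies in exactly two tokens of the round.

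A *link* is a thin arc $u\to v$ of a token $T$ such that $u$ and $v$ are contested and the other token $Y$ of $u$ differs from the other token $X$ of $v$. Its type depends on which of these three tokens lies between the other two in the order. The link is

- *forward* if $X$ is in the middle,
- *backward* if $Y$ is in the middle,
- *neutral* if $T$ is in the middle.

At most $2a$ links enter any vertex.

**Switching bits.** A *seed* is a random bit that equals 1 with probability $p$, independently of everything else. Every contested vertex $v$ has its own seed $b_v$ and $a$ spare seeds. Its *switching bit* $\varphi_v$ is defined as follows.

1. Each contested vertex $v$ independently chooses a *donor* $d(v)$. For each backward link $u\to v$, it chooses $u$ with probability $\mu$. With the remaining probability it chooses itself.
2. If no link enters $v$, or some backward link enters $v$, then $\varphi_v=b_{d(v)}$.
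3. Otherwise $\varphi_v$ is the sum modulo 2 of exactly $a+1$ terms. The terms are $b_v$, the seed $b_{d(z)}$ for each forward link $z\to v$, and as many spare seeds of $v$ as are needed. If more than $a$ forward links enter $v$, we use only the first $a$ tails in a fixed order of $V$.

**Algorithm 1** Algorithm SWITCH

```
Solve LP, orient the color classes and build the pieces.
while some vertex is free do
    Phase I:
    For each piece S independently, create Poisson(δ·λ_S) tokens of S.
    Order all tokens uniformly at random.
    Each free vertex lying in some token prefers the first such token.
    Phase II:
    Compute the switching bits of the contested vertices.
    A contested vertex v with φ_v = 1 receives its second token.
    Every other free vertex lying in a token receives the one it prefers.
    Give each of these vertices the color of the token it receives.
end while
```

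Without the switches, this is the Kleinberg–Tardos rounding. To see why the switches help, consider a link in a token $T$. If it is forward or backward, then both endpoints prefer $T$ or neither does. If it is neutral, exactly one does. Unequal switching bits are therefore harmful in two cases and useful in the third. Rules 2 and 3 make these effects cancel to first order in $p$. The donors in Rule 1 then reduce the harm in the backward case, which leaves a net gain.

### 2.1 Analysis

We begin with a symmetry of the switching rule.

**Lemma 1.** *Fix the free vertices and the tokens of a round, but not the order of the tokens.*

*(a) Every contested vertex $v$ has $\Pr[\varphi_v=1]\le2ap$.*

*(b) The joint distribution of the tokens received by the contested vertices does not change if all of them exchange the received token for their other token.*

*(c) A free vertex receives each of the tokens that contain it with the same probability.*

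*Proof.* The bit $\varphi_v$ is a sum of at most $a+1\le2a$ seeds, which gives (a). Reversing the order preserves the middle element of every triple of tokens. It therefore preserves the link types and the joint distribution of the switching bits. It also exchanges the first and second token of every contested vertex, which gives (b). Part (c) follows from (b) for contested vertices. Every other vertex receives its first token in a uniformly random order. ∎

Fix a piece $S$ and an arc $u\to v$ of $S$, and write $o=o(u,v)$. Fix any set of free vertices that contains $u$ and $v$. A *planted round* is a round in which one extra token $T$ of $S$ is added before the tokens are ordered. In a planted round, let

$$q_0=\Pr[u\text{ and }v\text{ prefer }T],\qquad q=\Pr[u\text{ and }v\text{ receive }T].$$

A *pair* $(X,Y)$ consists of a token $X$ that contains $v$ but not $u$, and a token $Y$ that contains $u$ but not $v$. Given a pair, let $Z$ consist of $u$, $v$, the parents of $u$ in $T$ and $Y$, and the parents of $v$ in $T$ and $X$. Then $|Z|\le4a+2$. The pair is *clean* if the following conditions hold.

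- **(C1)** No token other than $T,X,Y$ meets $Z$.
- **(C2)** No parent $z$ of $v$ in $X$ satisfies both $z\in Y$ and $o(z,u)\le\delta$. No parent $z$ of $u$ in $Y$ satisfies both $z\in X$ and $o(z,v)\le\delta$.

By (C1), a clean pair is the only pair in its round. The next lemma is the source of the gain.

**Lemma 2.** *Let $u\to v$ be thin. Condition on a set of tokens, not yet ordered, that contains a clean pair. Then $u$ and $v$ both prefer $T$ with probability $\frac13$, and both receive $T$ with probability at least $\frac13+\frac{p\mu}6$.*

*Proof.* Let $(X,Y)$ be the clean pair. The tokens of $u$ are $T,Y$ and those of $v$ are $T,X$. Both vertices prefer $T$ exactly when $T$ is the first of the three, which proves the first claim.

Let $M$ be the middle token among $T,X,Y$. It is uniformly distributed. Let $P_T,P_X,P_Y$ be the probabilities that $\varphi_u\ne\varphi_v$ given $M=T$, $M=X$ and $M=Y$, respectively. Say that $u$ and $v$ *agree* if both or neither of them receives $T$. If $M\ne T$ they agree exactly when $\varphi_u=\varphi_v$. If $M=T$ they agree exactly when $\varphi_u\ne\varphi_v$. By Lemma 1(b), the two ways of agreeing are equally likely. Hence both receive $T$ with probability

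$$\frac12\cdot\frac{(1-P_X)+(1-P_Y)+P_T}{3}=\frac13+\frac{P_T-P_X-P_Y}{6}. \tag{6}$$

A sum of $m$ distinct seeds is odd with probability $\psi(m)=\frac12\left(1-(1-2p)^m\right)$. This function satisfies

$$\psi(m+1)-\psi(m)=p(1-2p)^m,\qquad \psi(m+m')=\psi(m)+\psi(m')-2\psi(m)\psi(m'). \tag{7}$$

The seeds are independent of the order and the donors. Once those are fixed, a sum of $m$ seeds with repetitions is odd with probability $\psi(m')\le\psi(m)$, where $m'$ counts the seeds that occur an odd number of times.

The arc $u\to v$ is a link. Put $n_v=a+1$. Put $n_u=a+1$ if some link enters $u$, and $n_u=1$ otherwise. The set of links does not depend on the order, so neither does $n_u$. By (C1), the three tokens of every link that enters $u$ or $v$ are exactly $T,X,Y$. For $y\in\{u,v\}$ this has two consequences.

- If $y\notin M$, every link entering $y$ is backward. So $\varphi_y=b_{d(y)}$.
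- If $y\in M$, no link entering $y$ is backward. The forward links entering $y$ all lie in its other token, so there are at most $a$ of them. Thus $\varphi_y$ is a sum of $n_y$ terms, which include $b_y$ and $b_{d(z)}$ for every forward link $z\to y$.

*Case $M=X$.* Here $\varphi_u=b_{d(u)}$. The link $u\to v$ is forward, so this seed is also a term of $\varphi_v$. Hence $\varphi_u\oplus\varphi_v$ is a sum of $a$ seeds, and

$$P_X\le\psi(a).$$

*Case $M=Y$.* Here $\varphi_v=b_{d(v)}$, so $\varphi_u\oplus\varphi_v$ is a sum of $n_u+1$ seeds. The link $u\to v$ is backward. With probability $\mu$ we therefore have $d(v)=u$, and two copies of $b_u$ cancel. Hence

$$P_Y\le(1-\mu)\psi(n_u+1)+\mu\,\psi(n_u-1).$$

*Case $M=T$.* Now $\varphi_u\oplus\varphi_v$ has $n_u+a+1$ terms, and we must show that few of them cancel. Let $Q_u$ and $Q_v$ be the sets of tails of the forward links entering $u$ and $v$. These links lie in $Y$ and in $X$, respectively. The terms are $b_u$, $b_v$, some distinct spare seeds, and $b_{d(z)}$ for $z\in Q_u$ and for $z\in Q_v$.

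Every vertex of $Q=Q_u\cup Q_v$ has exactly the tokens $X$ and $Y$. By (C2), no thin arc joins $u$ to a vertex of $Q_v$, or $v$ to a vertex of $Q_u$, in either direction. In particular $Q_u$ and $Q_v$ are disjoint. The edges between $Q_u$ and $u$ are oriented towards $u$, and likewise for $Q_v$ and $v$. So no link leads from $\{u,v\}$ to $Q$, and $d(z)\notin\{u,v\}$ for all $z\in Q$.

Two terms can therefore coincide only if $d(z)=d(z')$ for distinct $z,z'\in Q$. No link joins $z$ and $z'$, because they have the same two tokens. Their common donor must then be a third vertex, which happens with probability at most $2a\mu^2$. Since $|Q|\le2a$, the expected number of such unordered pairs $\{z,z'\}$ is at most $4a^3\mu^2$. Each of them involves two terms, and the increments of $\psi$ are at most $p$. Hence

$$P_T\ge\psi(n_u+a+1)-8a^3\mu^2p.$$

Combining the three cases with (7) gives

$$P_T-P_X-P_Y\ \ge\ \mu\big(\psi(n_u+1)-\psi(n_u-1)\big)-2\psi(a)\psi(n_u+1)-8a^3\mu^2p.$$

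Since $n_u\le2a$ and $ap\le\frac1{256}$, the first term is at least $2p\mu(1-4ap)\ge1.9\,p\mu$. Next, $2\psi(a)\psi(n_u+1)\le2a(a+2)p^2\le6a^2p^2=\frac38p\mu$. Finally, $8a^3\mu^2p=\frac12p\mu$. So $P_T-P_X-P_Y\ge p\mu$, and (6) completes the proof. ∎

We next bound the loss on all other sets of tokens.

**Lemma 3.** *If $u\to v$ is thick, then $q\ge q_0-8ap\delta o$. If it is thin, then $q\ge q_0+\frac1{12}\delta^2p\mu-4ap\delta o$.*

*Proof.* Condition on the set of tokens, and compare the probability that both vertices receive $T$ with the probability that both prefer $T$. If one of $u,v$ lies only in $T$, the two probabilities are equal, by Lemma 1(c) applied to the other vertex. In every case they differ by at most $4ap$, by Lemma 1(a).

If both vertices lie in tokens other than $T$, then one such token contains both of them or a pair exists. The first event has probability at most $\delta o$. The expected number of pairs is $\delta^2(1-o)^2$. For a thick arc this gives

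$$q-q_0\ge-4ap(\delta o+\delta^2)\ge-8ap\delta o.$$

For a thin arc we count the pairs that are not clean. A Poisson variable $N$ of mean $\theta$ satisfies

$$\mathbb E[N\,g(N)]=\theta\,\mathbb E[g(N+1)] \tag{8}$$

for every bounded function $g$. The two tokens of a pair come from different pieces. Applying (8) twice, we may count pairs by summing over their pieces $S',S''$ with weight $\delta^2\lambda_{S'}\lambda_{S''}$, while the remaining tokens keep their original distribution.

For fixed $S'$ and $S''$, condition (C1) fails with probability at most $(4a+2)\delta$, by (5). For (C2), fix $X$ and a parent $z$ of $v$ in $X$ with $o(z,u)\le\delta$. The pieces that contain both $u$ and $z$ have total weight at most $\delta$. There are at most $a$ choices of $z$, and the other half of (C2) is symmetric. The expected number of pairs that are not clean is thus at most

$$\delta^2\big((4a+2)\delta+2a\delta\big)\le8a\delta^3.$$

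There is at most one clean pair, so one exists with probability at least $\delta^2(1-\delta)^2-8a\delta^3\ge0.99\,\delta^2$. By Lemma 2,

$$q-q_0\ \ge\ 0.99\,\delta^2\,\frac{p\mu}6-4ap\,(\delta o+8a\delta^3)=(0.165-0.08)\,\delta^2p\mu-4ap\delta o.$$

Since $0.085>\frac1{12}$, the lemma follows. ∎

**Theorem 1.** *Suppose that every color class is $a$-sparse. Algorithm 1 runs in expected polynomial time and gives vertex $v$ the color $i$ with probability $x^*_{vi}$. Every edge $e$ is stable with probability at least $\left(\frac12+10^{-13}a^{-18}\right)z^*_e$. In particular, the expected approximation ratio is at least $\frac12+10^{-13}a^{-18}$.*

*Proof.* A free vertex stays free in a round with probability $e^{-\delta}$, so the expected number of rounds is $O(\delta^{-1}\log|V|)$. This is polynomial, since we may assume $a\le|V|$. A Poisson variable of rational mean $\theta\le\frac12$ can be sampled exactly: draw $j\ge0$ with probability $(1-\theta)\theta^j$, accept it with probability $1/j!$, and repeat on rejection.

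Given the number of tokens that contain $v$, their pieces are independent and have the distribution $(\lambda_S)_{S\ni v}$. Lemma 1(c) therefore gives the claim about vertex colors.

Now fix a piece $S$ and an arc $u\to v$ of $S$. In a planted round, the number $N$ of other tokens that meet $\{u,v\}$ is Poisson with mean $\delta(2-o)$. Hence

$$q_0=\mathbb E\,\frac1{N+1}=\frac{1-e^{-\delta(2-o)}}{\delta(2-o)}.$$

Consider an ordinary round that starts with $u$ and $v$ free. By (8), they receive one and the same token of $S$ with probability $\delta\lambda_Sq$. They are both free at the start of round $j$ with probability $e^{-\delta(2-o)(j-1)}$. Let $\Delta$ be the lower bound on $q-q_0$ in Lemma 3, which holds whichever other vertices are free. Summing over the rounds, $u$ and $v$ receive the same token of $S$ with probability at least

$$\lambda_S\left(\frac1{2-o}+K\Delta\right),\qquad\text{where }K=\frac{\delta}{1-e^{-\delta(2-o)}}\in\left[\tfrac12,2\right].$$

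We have $\frac1{2-o}\ge\frac12+\frac o4$. For a thick arc, the factor after $\lambda_S$ is at least

$$\frac12+\frac o4-16ap\delta o\ \ge\ \frac12+\frac\delta8.$$

For a thin arc it is at least

$$\frac12+\frac o4-8ap\delta o+\frac{\delta^2p\mu}{24}\ \ge\ \frac12+\frac{\delta^2p\mu}{24}.$$

Here $\frac\delta8\ge\frac{\delta^2p\mu}{24}=\left(24\cdot6400^2\cdot4096\,a^{18}\right)^{-1}>10^{-13}a^{-18}$. The events for different pieces are disjoint, and each of them makes the edge stable. Summing over the pieces and using (5) proves the theorem. ∎

Since the vertex probabilities are exact, the same ratio holds if each vertex also earns a nonnegative reward that depends on its color. Theorem 1 thus applies to the graph valuations of [1] whenever each bidder's own graph is $a$-sparse.

## 3 Inapproximability

We reduce from a covering problem. An *$(s,f)$-system* is a family $\mathcal F$ of $s$-element subsets of an $n$-element ground set $\Omega$, in which every element lies in at most $f$ sets. It is *partitionable* if some subfamily partitions $\Omega$. It is *$\varepsilon$-scattered* if, for every $t\ge0$, every subfamily of $tn/s$ sets covers at most $(1-e^{-t}+\varepsilon/2)n$ elements. This condition is automatic for $t\ge t_0=\ln(2/\varepsilon)$.

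The next lemma comes from Feige's construction [7]. A version for many values of $t$ at once was used by Feige, Lovász and Tetali [9]. We include a proof because we need $s$ and $f$ to be constants.

**Lemma 4.** *For every $\varepsilon\in(0,1)$ there are integers $f$ and $s_0$ such that, for every fixed multiple $s$ of $s_0$, it is NP-hard to distinguish partitionable $(s,f)$-systems from $\varepsilon$-scattered ones.*

*Proof.* A Label Cover instance is a bipartite graph with sides $U,W$ and a map $\pi_{uw}:[L]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge $uw$ if $\pi_{uw}(\ell(u))=\ell(w)$. We use the following consequence of the PCP theorem and parallel repetition [13]; see [7]. For every $\eta>0$ there are constants $L,R,d_U,d_W$ such that, on graphs with all degrees $d_U$ in $U$ and $d_W$ in $W$, it is NP-hard to decide whether all edges can be satisfied or at most an $\eta$ fraction can.

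Let $m$ be a large integer. The elements are the tuples $(w,u_1,\dots,u_m,y)$, where $w\in W$, each $u_i$ is a neighbor of $w$, and $y:[R]\to[m]$. For $u\in U$ and $l\in[L]$, the set $S_{u,l}$ contains the tuples in which $w$ is adjacent to $u$ and $u_{y(\pi_{uw}(l))}=u$. Every set has size $s_0=d_Ud_W^{m-1}m^R$, and $n/s_0=|U|$. Every element lies in at most $f=mL$ sets.

If $\ell$ satisfies all edges, then a tuple lies in $S_{u,\ell(u)}$ exactly when $u=u_{y(\ell(w))}$. So these sets partition the ground set.

Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges. Take a subfamily of $t|U|$ sets with $t\le t_0$, and let $L_u$ be the set of labels $l$ for which $S_{u,l}$ is taken. For a random tuple, put $R_i=\pi_{u_iw}(L_{u_i})$. The tuple is covered exactly when $y(b)=i$ for some $i$ and some $b\in R_i$. If the sets $R_i$ are disjoint, the probability over $y$ that it is uncovered is at least $(1-1/m)^{\sum_i|L_{u_i}|}$.

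Each $u_i$ is uniform in $U$. For any $\beta>0$, some $|L_{u_i}|$ therefore exceeds $\beta$ with probability at most $mt_0/\beta$. For $i\ne j$, the probability that $R_i$ meets $R_j$ while $|L_{u_i}|,|L_{u_j}|\le\beta$ is at most $\beta^2\eta$. To see this, give each $u$ a random label from $L_u$. Independently, give each $w$ the projection of a random label from the list of a random neighbor. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\beta^{-2}$ times the probability in question.

By Jensen's inequality, the uncovered fraction is at least

$$(1-1/m)^{mt}-mt_0/\beta-m^2\beta^2\eta.$$

Choosing $m$, then $\beta$, then $\eta$ makes this at least $e^{-t}-\varepsilon/2$ for all $t\le t_0$. Finally, replacing every element by $s/s_0$ copies preserves both cases. ∎

We use scatteredness through the following inequality. A maximum over no sets is taken to be 0.

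**Lemma 5.** *In an $\varepsilon$-scattered system, any numbers $g_S\in[0,1]$ satisfy*

$$2\sum_{x\in\Omega}\max_{S\ni x}g_S-s\sum_{S\in\mathcal F}g_S^2\ \le\ \left(\tfrac12+\varepsilon\right)n.$$

*Proof.* Suppose that $t_\theta n/s$ sets have $g_S>\theta$, and that they cover $c_\theta n$ elements. The left-hand side equals $2n\int_0^1(c_\theta-\theta t_\theta)\,d\theta$. We have

$$c_\theta-\theta t_\theta\le\max_{t\ge0}\,(1-e^{-t}-\theta t)+\frac\varepsilon2=1-\theta+\theta\ln\theta+\frac\varepsilon2.$$

The integral of the last expression over $[0,1]$ is $\frac14+\frac\varepsilon2$. ∎

**The construction.** Fix a graph $H$ without isolated vertices, and let $D$ be its average degree. Given an $(s,f)$-system, greedily assign each set a *group* $\kappa(S)\in[sf]$ so that intersecting sets have different groups. Fix a bijection $\iota_S:S\to\mathbb Z_s$ for each set.

For each array $\omega\in\mathbb Z_s^{[sf]\times V(H)}$ we build a graph $G_\omega$ on the vertex set $\Omega\times V(H)$. For $x\in S$ and $h\in V(H)$, put

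$$j(S,x,h)=\iota_S(x)+\omega_{\kappa(S),h}.$$

Given $S$ and $j\in\mathbb Z_s$, each $h$ has exactly one $x\in S$ with $j(S,x,h)=j$. On these vertices $(x,h)$ we place a copy of $H$, with unit weights and its own color $(S,j)$. The $s$ copies that belong to $S$ partition $S\times V(H)$. Whenever two vertices are joined by more than one edge, we delete all edges between them.

The instance $G$ is the disjoint union of all the graphs $G_\omega$, with separate colors for each $\omega$. The number of arrays is a constant, so $G$ is built in polynomial time. It is simple, and its color classes are subgraphs of $H$. With $\omega$ uniformly random, define the normalized optimum

$$\mathrm{val}(G)=\frac{\mathbb E_\omega\,OPT(G_\omega)}{n\,|E(H)|}.$$

**Lemma 6.** *Each edge of each copy is deleted with probability at most $f/s$. If the system is partitionable, then $\mathrm{val}(G)\ge1-f/s$.*

*Proof.* Consider the edge $hh'$ of the copy $(S,j)$. Condition on row $\kappa(S)$ of $\omega$, which fixes its endpoints $(x,h)$ and $(x',h')$. Another set $S'\ni x,x'$ joins the same vertices only if $j(S',x,h)=j(S',x',h')$. This has probability $1/s$, because $\kappa(S')\ne\kappa(S)$ and $h\ne h'$. There are fewer than $f$ such sets $S'$.

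If a subfamily partitions $\Omega$, its $n$ copies of $H$ are vertex-disjoint. All their remaining edges can be made stable at once. ∎

For soundness we cannot rely on expansion, since $H$ is arbitrary. Instead we smooth a coloring along the edges of $H$. When $D$ is large, the smoothed colorings are too restricted to exploit the random array $\omega$.

**Lemma 7.** *If the system is $\varepsilon$-scattered, then $\mathrm{val}(G)\le\frac12+\varepsilon+4f\sqrt{s/D}$.*

*Proof.* Restoring the deleted edges can only increase the optimum, so we ignore the deletions. Put $\nu(h)=\deg(h)/(2|E(H)|)$. For functions on $V(H)$ we use the inner product $\langle F,F'\rangle=\sum_h\nu(h)F(h)F'(h)$ and its norm.

Let $A$ be the operator that averages a function over the neighbors of each vertex. It is self-adjoint, with eigenvalues in $[-1,1]$. Let $B$ be obtained from $A$ by replacing its negative eigenvalues with 0. In the positive semidefinite order, $A\preceq B$, $B^2\preceq B$ and $B^2\preceq A^2$.

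*Smoothing.* Fix $\omega$ and a coloring of $G_\omega$. Let $F_{S,j}(h)=1$ if vertex $h$ of the copy $(S,j)$ has color $(S,j)$, and $F_{S,j}(h)=0$ otherwise. Let $g_{S,j}$ be $BF_{S,j}$ with its values truncated to $[0,1]$. Omitting the subscripts, the fraction of stable edges in this copy is

$$\langle F,AF\rangle\le2\langle F,BF\rangle-\|BF\|^2=\|F\|^2-\|F-BF\|^2\le\|F\|^2-\|F-g\|^2=2\langle F,g\rangle-\|g\|^2.$$

For the collection $\mathbf g=(g_{S,j})$, define

$$M_x(\mathbf g,\omega)=\sum_h\nu(h)\max_{S\ni x}g_{S,j(S,x,h)}(h).$$

Each vertex $(x,h)$ has only one color, so $\sum_{S,j}\langle F_{S,j},g_{S,j}\rangle\le\sum_xM_x(\mathbf g,\omega)$. It follows that

$$\frac{OPT(G_\omega)}{|E(H)|}\le\max_{\mathbf g}\Big(2\sum_xM_x(\mathbf g,\omega)-\sum_{S,j}\|g_{S,j}\|^2\Big). \tag{9}$$

From here on, $\mathbf g$ ranges over the collections obtained from arbitrary $\{0,1\}$-valued functions $F_{S,j}$. This finite range does not depend on $\omega$.

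*A fixed collection.* Let $\overline M_x(\mathbf g)=\mathbb E_\omega M_x(\mathbf g,\omega)$. For fixed $x$ and $h$, the indices $j(S,x,h)$ with $S\ni x$ are independent and uniform. Let $(J_S)_{S\in\mathcal F}$ be independent and uniform in $\mathbb Z_s$. By Lemma 5,

$$2\sum_x\overline M_x(\mathbf g)-\sum_{S,j}\|g_{S,j}\|^2=\sum_h\nu(h)\,\mathbb E_J\Big[2\sum_x\max_{S\ni x}g_{S,J_S}(h)-s\sum_Sg_{S,J_S}(h)^2\Big]\le\left(\tfrac12+\varepsilon\right)n.$$

In view of (9), it remains to prove for every $x$ that

$$\mathbb E_\omega\max_{\mathbf g}\big(M_x(\mathbf g,\omega)-\overline M_x(\mathbf g)\big)\le2f\sqrt{s/D}. \tag{10}$$

*All collections at once.* Let $\sigma\in\{-1,1\}^{V(H)}$ be uniformly random. For a finite set $\mathcal K$ of functions on $V(H)$, put $\mathrm{Rad}(\mathcal K)=\mathbb E_\sigma\max_{g\in\mathcal K}\langle\sigma,g\rangle$. The contraction lemma [14, Lemma 26.9] says that applying 1-Lipschitz maps to the individual values of the functions does not increase $\mathrm{Rad}$. Since $\max(y,y')=\frac12(y+y'+|y-y'|)$, it follows that taking pointwise maxima of functions from several sets gives a set whose $\mathrm{Rad}$ is at most the sum of theirs.

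We now use the standard symmetrization argument. The $h$-th term of $M_x$ depends only on column $h$ of $\omega$, and the columns are independent. By Jensen's inequality, replacing $\overline M_x(\mathbf g)$ in (10) by $M_x(\mathbf g,\omega')$ for an independent copy $\omega'$ can only increase the expectation. Exchanging column $h$ of $\omega$ and $\omega'$ whenever $\sigma(h)=-1$ preserves their distribution. So the left-hand side of (10) is at most

$$2\,\mathbb E_\omega\,\mathrm{Rad}\Big\{h\mapsto\max_{S\ni x}g_{S,j(S,x,h)}(h)\Big\}\ \le\ 2\sum_{S\ni x}\mathbb E_\omega\,\mathrm{Rad}\Big\{h\mapsto(BF_{S,j(S,x,h)})(h)\Big\},$$

where contraction has also removed the truncation.

Fix $\omega$ and $S$. Let $\sigma_j$ equal $\sigma$ on $\{h:j(S,x,h)=j\}$ and 0 elsewhere. Since $\|F_{S,j}\|\le1$ and $B^2\preceq A^2$, the corresponding term $\mathrm{Rad}$ equals

$$\mathbb E_\sigma\max\sum_j\langle B\sigma_j,F_{S,j}\rangle\ \le\ \sum_j\mathbb E_\sigma\|A\sigma_j\|\ \le\ \Big(s\sum_j\mathbb E_\sigma\|A\sigma_j\|^2\Big)^{1/2}.$$

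The signs are independent, so $\sum_j\mathbb E_\sigma(A\sigma_j)(h)^2=1/\deg(h)$. Therefore $\sum_j\mathbb E_\sigma\|A\sigma_j\|^2=\sum_h\nu(h)/\deg(h)=1/D$. At most $f$ sets contain $x$, and (10) follows. ∎

**Theorem 2.** *For every $\varepsilon>0$ there is $D_0$ with the following property. For every fixed graph $H$ of average degree at least $D_0$, it is NP-hard to approximate MAX-k-EC within $\frac12+\varepsilon$, even with unit weights and with every color class isomorphic to a subgraph of $H$.*

*Proof.* We may assume $\varepsilon<\frac12$. Apply Lemma 4 with $\varepsilon'=\varepsilon/6$, take $s\ge f/\varepsilon'$, and put $D_0=16f^2s/\varepsilon'^2$. Removing isolated vertices from $H$ does not decrease its average degree. By Lemmas 6 and 7, it is NP-hard to distinguish $\mathrm{val}(G)\ge1-\varepsilon'$ from $\mathrm{val}(G)\le\frac12+2\varepsilon'$. The quotient of these bounds is less than $\frac12+\varepsilon$. ∎

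If we are free to choose the color classes, expanders give an explicit dependence on the sparsity.

**Theorem 3.** *For every integer $a\ge2$, it is NP-hard to approximate MAX-k-EC within $\frac12+\frac1{\sqrt{2a}}$, even with unit weights and color classes of maximum degree at most $2a$.*

*Proof.* Let $\varepsilon>0$ be small, and put $\rho=\sqrt{2a-1}/a+\varepsilon<1$. By Friedman's theorem [10], for all large $s$ there is a simple $2a$-regular graph on $\mathbb Z_s$ whose second adjacency eigenvalue is at most $2a\rho$. In this graph, a set containing a fraction $g$ of the vertices spans at most $as\,(g^2+\rho g(1-g))$ edges.

Take a system from Lemma 4 with $s$ large, and define $\kappa$ and $\iota_S$ as before. Choose a permutation of $\mathbb Z_s$ for each group. Identify each set $S$ with $\mathbb Z_s$ by $\iota_S$ followed by the permutation of its group, and place the expander on $S$ in its own color. Delete all parallel edges, and take the disjoint union over all choices of permutations. An edge is deleted with probability at most $2af/(s-1)\le\varepsilon$. For a partitionable system, the average optimum is thus at least $(1-\varepsilon)an$.

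For a scattered system, fix the permutations and a coloring. Let $g_S$ be the fraction of $S$ that has the color of $S$. Then $s\sum_Sg_S\le n$ and $\sum_x\max_{S\ni x}g_S\ge s\sum_Sg_S^2$. Lemma 5 gives $s\sum_Sg_S^2\le(\frac12+\varepsilon)n$. The number of stable edges is therefore at most

$$an\Big((1-\rho)\big(\tfrac12+\varepsilon\big)+\rho\Big)\le an\Big(\frac12+\frac{\sqrt{2a-1}}{2a}+2\varepsilon\Big).$$

Since $\frac{\sqrt{2a-1}}{2a}<\frac1{\sqrt{2a}}$, a small enough $\varepsilon$ proves the theorem. ∎

We can now state the dichotomy. By the *integrality gap* of a set of instances we mean the infimum of the optimum divided by the value of LP.

**Corollary 1.** *Let $\mathcal H$ be a family of graphs closed under subgraphs. Consider the instances of MAX-k-EC, with $k$ part of the input, whose color classes all belong to $\mathcal H$.*

*(a) If $\mathcal H$ has bounded average degree, then for some $\gamma>0$ there is a randomized algorithm with expected polynomial running time and expected ratio at least $\frac12+\gamma$. The integrality gap is at least $\frac12+\gamma$.*

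*(b) Otherwise the ratio $\frac12+\varepsilon$ is NP-hard for every $\varepsilon>0$, and the integrality gap is exactly $\frac12$.*

*Proof.* In case (a), closure under subgraphs implies that all members of $\mathcal H$ are $a$-sparse for some fixed $a$. So Theorem 1 applies.

In case (b), the hardness follows from Theorem 2, and the gap is at least $\frac12$ by [1] or by Theorem 1. For the upper bound on the gap, let $\Omega$ consist of the $f$-element subsets of $[N]$. For $i\in[N]$, let $S_i$ consist of those that contain $i$. Then $n/s=N/f$, and any $tN/f$ of these sets leave uncovered a fraction at least $(1-t/f)^f-f^2/N$. Taking $f$ and then $N$ large gives an $\varepsilon$-scattered system with $f/s\le\varepsilon$.

Build $G$ from this system and a graph $H\in\mathcal H$ of large average degree, so that $\mathrm{val}(G)\le\frac12+2\varepsilon$ by Lemma 7. Every vertex lies in exactly $f$ copies of $H$. Give it the LP value $1/f$ for each of their colors, and set $z_e=1/f$ on all edges. Each $G_\omega$ has $fn$ copies, so by Lemma 6 this solution has normalized value at least $1-\varepsilon$. Letting $\varepsilon$ tend to 0 completes the proof. ∎

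## 4 Conclusion

For subgraph-closed restrictions on the color classes, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, bounded average degree is exactly the condition under which MAX-k-EC admits a constant ratio above $\frac12$. Under the same assumption, the best ratio for $a$-sparse color classes is $\frac12+a^{-\Theta(1)}$ as $a$ grows. The gain in Theorem 1 is far too small to matter in practice, and we have not optimized it. Several questions remain.

- What is the true exponent of $a$ in the gain? Our bounds place it between $\frac12$ and $18$.
- What is the best ratio when every color class is a forest?
- Can Algorithm 1 be derandomized? The dichotomy would then hold for deterministic algorithms under $\mathrm P\ne\mathrm{NP}$.
- For hypergraphs of rank $r$, which color classes allow a ratio above the $1/r$ of [1]?
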